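# When multiple imputation beats deterministic imputation in the functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In functional principal component regression with missing responses, multiple imputation cannot predict better than deterministic imputation if the dimension is fixed. We show that it can if the dimension is selected separately in each completed sample, and we find the exact order of the effect. We assume Gaussian errors and draws, a fixed imputation model whose dimension $K$ is at most the square root of its residual degrees of freedom, and nonrespondents carrying a share of order $\tau^2$ of the information in every direction of that model. Conditionally on the curves, consider the excess of the in-sample prediction error over that of the best dimension, in units of $\sigma^2/n$ and in the worst case over the imputation model. After deterministic imputation, it is at least of order $\sqrt K$ for every selection rule. After $q\ge2$ random imputations with a $C_p$ criterion, it is of exact order
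$$\min(\sqrt K,\,1/\tau)+\tau^2K/q .$$
Consequently, deleting a few responses and imputing them twice can give a smaller worst-case excess than any rule that selects one dimension from the complete data. We extend these comparisons to prediction at a new curve, for fully observed curves with bounded scores and eigenvalues of order $j^{-a}$, $a\ge3$, and responses missing completely at random.

## 1 Introduction

The functional linear model with scalar response is one of the basic tools of functional data analysis (Ramsay and Silverman, 2005). It relates real responses to curves $X_i\in L^2(\mathcal I)$ through
$$Y_i=\eta(X_i)+\varepsilon_i,\qquad \eta(x)=\alpha+\langle\theta,x\rangle,\qquad i=1,\dots,n. \tag{1.1}$$
The usual estimator regresses the responses on the first few principal component scores (Cai and Hall, 2006; Hall and Horowitz, 2007). In practice, their number is chosen from the data.

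Missing responses can be replaced by fitted values (Crambes and Henchiri, 2019; Febrero-Bande et al., 2019). Multiple imputation (Rubin, 1987) adds noise to these values, repeats the operation $q$ times, and averages the $q$ predictions. Crambes, Daayeb, Gannoun and Henchiri (2025) studied it in model (1.1), with partially observed curves.

Their theory uses a deterministic number of components. The predictor is then linear in the added noise, so by Jensen's inequality it cannot improve on deterministic imputation. In particular, the factor $1/q$ in their Theorem 4.2 cannot be read uniformly in $q$. Their implementation, however, selects the dimension anew in each completed sample (their Remark 4.3). In all six scenarios of their Tables 1 and 2, the error with $q=100$ is slightly below that of deterministic imputation. These differences are small, but they raise a question. *Can imputation noise pay for itself through the choice of the dimension, and if so, how much missing data and how many imputations does this take?*

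For complete data, the cost of choosing among nested models is well studied. Let $D$ be one plus the risk of the best dimension, in units of $\sigma^2/n$. Selection by $C_p$ costs $O(\sqrt D)$ (Kneip, 1994). Exponential weighting reduces this to a logarithmic cost (Chernousova et al., 2013), and $Q$-aggregation to $O(1)$ (Bellec and Yang, 2020). The last two methods use weights designed for that purpose.

Averaging fits over perturbed data goes back to Breiman (1996, 2000); see Bühlmann and Yu (2002) and, for $C_p$, Efron (2014). Schomaker and Heumann (2014) and Mertens et al. (2020) study selection or prediction averaging across imputed samples, mainly numerically. We know of no published oracle inequality or lower bound that quantifies the joint effect of the missing fraction and of $q$ on such a procedure.

The objective of this paper is to give matching bounds. We work with Gaussian errors and draws, a fixed imputation model of moderate dimension $K$, and a share $\tau^2$ of missing information spread evenly over its directions. Multiple imputation then improves the worst-case order $\sqrt K$ exactly when
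$$q\ge2,\qquad \tau^2K\to\infty,\qquad q/(\tau^2\sqrt K)\to\infty .$$
For fixed $\tau$ and $q\ge K$, the plain average over imputations has a bounded cost, like $Q$-aggregation. These results concern the excess over the best dimension, and do not change the first-order convergence rate.

Section 2 introduces the principal component coordinates and Section 3 the imputation methods. Section 4 states the results. All proofs are in Section 5.

## 2 Principal components of the covariate

Let $X_i^\star$ be the curve used for unit $i$. It is $X_i$ when the curve is fully observed. Otherwise it is a reconstruction that does not use the responses, such as that of Kneip and Liebl (2020). Let $(\hat\lambda_j,\hat\phi_j)$ be the eigenelements of the centered empirical covariance operator of all $n$ curves.

Fix $K\ge2$ with $\hat\lambda_{K-1}>0$. Let $U$ be the $n\times K$ matrix with entries
$$U_{i1}=n^{-1/2},\qquad U_{i,j+1}=(n\hat\lambda_j)^{-1/2}\langle X_i^\star-\bar X^\star,\hat\phi_j\rangle .$$
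Its columns are orthonormal. For $0\le k\le K$, let $P_k$ be the projection on the first $k$ coordinates of $\mathbb R^K$. Principal component regression of dimension $k$ maps a response vector $y$ to the fitted vector $UP_kU^\top y$.

Write $\delta_i=1$ if $Y_i$ is observed and $\delta_i=0$ otherwise, and let $m$ be the number of missing responses. Split the rows of $U$ accordingly and put
$$G=U_{\rm obs}^\top U_{\rm obs},\qquad H=U_{\rm mis}^\top U_{\rm mis}=I-G,\qquad \Sigma=G^{-1},\qquad \nu=n-m-K .$$
The eigenvalues of $H$ are the fractions of missing information.

## 3 Multiple regression imputation

### 3.1 Deterministic regression imputation

The imputation model is fitted on the respondents with all $K$ columns:
$$b=\Sigma U_{\rm obs}^\top Y_{\rm obs},\qquad \hat\sigma^2=\|Y_{\rm obs}-U_{\rm obs}b\|^2/\nu .$$
The completed vector $Y^\star=(Y_{\rm obs},U_{\rm mis}b)$ satisfies $U^\top Y^\star=Gb+Hb=b$. Refitting with dimension $k$ gives a predictor $\hat\eta_k$ with coefficient vector $P_kb$. A *selection rule* is any function $\hat k\in\{0,\dots,K\}$ of the observed data, possibly randomized.

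### 3.2 Random regression imputation

Draw $\varepsilon^{\star(w)}\sim N(0,I_m)$ independently of the data, and put $Y^{(w)}=(Y_{\rm obs},U_{\rm mis}b+\hat\sigma\varepsilon^{\star(w)})$. Then
$$x_w:=U^\top Y^{(w)}=b+Z_w,$$
where, given the data, $Z_w\sim N(0,\hat\sigma^2H)$.

### 3.3 Multiple regression imputation

**Algorithm 1.**

*Step 1.* Compute $b$ and $\hat\sigma^2$.

*Step 2.* Create $q$ independent random completions $Y^{(1)},\dots,Y^{(q)}$.

*Step 3.* For each $w$, let $k_w$ be the smallest minimizer of $\|Y^{(w)}-UP_kx_w\|^2+\hat\sigma^2\,{\rm pen}(k)$. Equivalently, it maximizes $\|P_kx_w\|^2-\hat\sigma^2{\rm pen}(k)$.

*Step 4.* Return the predictor $\bar\eta_q$ with coefficient vector $\bar v=q^{-1}\sum_w v_w$, where $v_w=P_{k_w}x_w$.

Unless stated otherwise,
$${\rm pen}(k)={\rm tr}\{P_k(2\Sigma+H)\}. \tag{3.1}$$
This is Mallows' penalty $2k$ when nothing is missing.

Algorithm 1 is a version of the Gaussian imputation method of Crambes et al. (2025), with three changes. It uses the components of all curves at both stages, it uses $C_p$ instead of generalized cross-validation, and it does not select the imputation dimension. Proposition 4.5 shows that the last change matters.

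### 3.4 Prediction

All risks are conditional on the curves and on the indicators $\delta_i$. Put
$$R(\hat\eta)=\sigma^{-2}\,\mathbb E\sum_{i=1}^n\{\hat\eta(X_i^\star)-\eta(X_i)\}^2,\qquad {\rm Reg}(\hat\eta)=R(\hat\eta)-\min_kR(\hat\eta_k).$$
Thus $R$ is the mean square prediction error over respondents and nonrespondents, in units of $\sigma^2/n$. We call ${\rm Reg}$ the regret. With $\mu=(\eta(X_i))_{i\le n}$, define
$$\beta=U^\top\mu/\sigma,\qquad A=\|\mu-UU^\top\mu\|^2/\sigma^2,\qquad D=1+\min_kR(\hat\eta_k).$$
A predictor with coefficient vector $v$ has risk $\mathbb E\|v/\sigma-\beta\|^2+A$.

We write $\sup_\beta$ for the supremum over $\mu=\sigma U\beta$, $\beta\in\mathbb R^K$. For fully observed curves, this means all intercepts and all slopes in ${\rm Span}(\hat\phi_1,\dots,\hat\phi_{K-1})$.

## 4 Theoretical results

### 4.1 Assumptions

Fix $\kappa\ge1$.

**(A.1)** The errors are independent $N(0,\sigma^2)$ variables, independent of the curves, their reconstructions and the indicators.

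**(A.2)** $G\succeq\kappa^{-1}I$ and $\nu\ge K^2$.

**(A.3)** $\kappa^{-1}\tau^2I\preceq H\preceq\kappa\tau^2I$ for some $\tau\in(0,1]$.

Under (A.1), the responses are missing at random. Assumption (A.3) says that about the same fraction $\tau^2$ of the information is missing in every direction, and one may think of $\tau^2$ as $m/n$. Section 4.3 gives a sampling model in which (A.2) and (A.3) hold with probability tending to one. In Section 4.2, the positive constants $c,C,\tau_0$ and those implicit in $\asymp$ depend only on $\kappa$.

### 4.2 Finite sample results

We start with deterministic imputation. The upper bound below is of the type proved by Kneip (1994).

**Proposition 4.1.** *Under (A.1) and (A.2), which allow $m=0$,*
$$\inf_{\hat k}\ \sup_\beta\ {\rm Reg}(\hat\eta_{\hat k})\asymp\sqrt K,$$
*where the infimum is over all selection rules.*

Our main result is the following.

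**Theorem 4.2.** *Under (A.1)–(A.3),*
$$\sup_\beta{\rm Reg}(\bar\eta_q)\asymp\begin{cases}\sqrt K+\tau^2K,& q=1,\\[2pt] \min(\sqrt K,1/\tau)+\tau^2K/q,& q\ge2.\end{cases}$$
*The lower bounds remain true if (3.1) is replaced by any real sequence that does not depend on the responses or the draws.*

The second imputation therefore reduces the cost of selection from $\sqrt K$ to $\min(\sqrt K,1/\tau)$. Up to constants, further imputations only reduce the Monte Carlo term. When $\tau^2K\ge1$, the order $1/\tau$ is reached with $q$ of order $2+\tau^3K$.

The upper bound adapts to the regression function and tolerates a small approximation error.

**Theorem 4.3.** *Assume (A.1)–(A.3), $q\ge2$ and $A\le1$. Then*
$${\rm Reg}(\bar\eta_q)\le C\left\{\min(\sqrt D,1/\tau)+\tau^2D/q+\sqrt{AD}\right\}.$$
*If $\tau\le\tau_0$, the same bound holds for ${\rm pen}(k)=2k$, with $\tau^2D$ in place of $\tau^2D/q$.*

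For reconstructed curves, $A$ includes the reconstruction error and need not be small. We make no claim when $A>1$.

Now let $\hat\eta_k^{\rm full}$ be the predictor of dimension $k$ computed from all $n$ responses.

**Corollary 4.4.** *Under (A.1)–(A.3), for $q\ge2$,*
$$\sup_\beta\Big\{R(\bar\eta_q)-\min_kR(\hat\eta_k^{\rm full})\Big\}\asymp\min(\sqrt K,1/\tau)+\tau^2K .$$
*This also holds for ${\rm pen}(k)=2k$ if $\tau\le\tau_0$.*

The smallest order of the right side is $K^{1/3}$, reached at $\tau^2\asymp K^{-2/3}$. By Proposition 4.1, every selection rule that sees all the responses has worst-case excess at least $c\sqrt K$ over the same benchmark. In this sense, losing some responses and imputing them twice is better than selecting one dimension from the complete sample.

The gain can disappear if the imputation model is itself selected.

**Proposition 4.5.** *Assume (A.1), (A.2), $H=\tau^2I$ with $\tau>0$, and use the true $\sigma$ in place of $\hat\sigma$. Modify Algorithm 1 by imputing from the dimension selected by Mallows' $C_p$ on the respondents, and take ${\rm pen}(k)=2k$. For every $q$, the worst-case regret of this procedure is at least $c\sqrt K-C\tau^{-4}$.*

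### 4.3 Asymptotic result

We turn to prediction at an independent new curve. Fix $a\ge3$ and $\kappa_0>1$. Put $N=n^{1/(a+1)}$ and $K=\lceil(nN)^{1/a}\rceil$.

**(B.1)** The curves are fully observed, independent copies of a centered $X$. The eigenelements of its covariance operator $\Gamma$ satisfy $\kappa_0^{-1}j^{-a}\le\lambda_j\le\kappa_0j^{-a}$ and $|\langle X,\phi_j\rangle|\le\kappa_0\sqrt{\lambda_j}$ almost surely, for all $j$.

**(B.2)** Given the curves, the $\delta_i$ are independent. The probability that $\delta_i=0$ lies in $[\tau^2/\kappa_0,\ \min(\kappa_0\tau^2,1-1/\kappa_0)]$, where $1/N\le\tau^2\le1$.

The simulations of Crambes et al. (2025) use a truncated expansion of type (B.1), with $a=4$. Let
$$R^{\rm new}(\hat\eta)=n\sigma^{-2}\,\mathbb E\{\hat\eta(X_{\rm new})-\eta(X_{\rm new})\}^2,$$
still conditionally on the training curves and indicators, and let ${\rm Reg}^{\rm new}$ be the corresponding regret. The suprema below are over $\alpha\in\mathbb R$ and $\|\theta\|\le1$, and are taken after conditioning.

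**Theorem 4.6.** *Assume (A.1) and (B.1). Each statement holds with probability tending to one, with constants depending only on $a,\kappa_0,\sigma$.*

*(i) Under (B.2), for all $q\ge2$, $\ \sup{\rm Reg}^{\rm new}(\bar\eta_q)\le C(1/\tau+\tau^2N/q)$.*

*(ii) Suppose that no response is missing, or that (B.2) holds with the same missing probability for all units. Then every selection rule satisfies $\sup{\rm Reg}^{\rm new}(\hat\eta_{\hat k})\ge c\sqrt N$.*

*(iii) Suppose that each response of a complete sample is deleted independently with probability $N^{-2/3}$. Then $\sup\{R^{\rm new}(\bar\eta_2)-\min_kR^{\rm new}(\hat\eta_k^{\rm full})\}\le CN^{1/3}$.*

## 5 Proofs

Until Section 5.5 we take $\sigma=1$, by scaling.

The upper bound rests on one comparison. The cost of selection is at most of order $\sqrt{1+\Delta}$, where $\Delta$ measures how much the selected dimension varies between independent samples. Two imputations of the same sample reproduce a fraction of order $\tau$ of this variation, so averaging them gains at least $c\tau\Delta$. The use of such a negative dispersion term is classical in aggregation (Leung and Barron, 2006; Bellec and Yang, 2020).

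### 5.1 Two Gaussian lemmas

The first lemma is a version of the standard maximal inequalities for ordered smoothers (Kneip, 1994; Chernousova et al., 2013), centered at a random index.

**Lemma 5.1.** *Let $g$ be Gaussian in $\mathbb R^K$, with mean $y$ and covariance at most $C_0I$. Put*
$$W_k=\|P_kg\|^2-\mathbb E\|P_kg\|^2,\qquad d(k,l)=|k-l|+\|(P_k-P_l)y\|^2 .$$
*Let $\hat k$ be any random index and $\hat l$ a random index independent of $g$. Then, with $C$ depending only on $C_0$,*
$$|\mathbb EW_{\hat k}|\le\mathbb E|W_{\hat k}-W_{\hat l}|\le C\{\mathbb E\,d(\hat k,\hat l)\}^{1/2}.$$

*Proof.* The first inequality holds because $\mathbb EW_{\hat l}=0$.

The variance of $W_k-W_l$ is at most $2C_0^2|k-l|+4C_0\|(P_k-P_l)y\|^2$. By hypercontractivity, a Gaussian polynomial $\Pi$ of degree two satisfies $\mathbb E\Pi^4\le81(\mathbb E\Pi^2)^2$. Hence $\mathbb E(W_k-W_l)^4\le Cd(k,l)^2$.

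Theorem 1 of Móricz (1976) gives the following: if $\mathbb E(S_k-S_l)^4\le(\sum_{l<j\le k}u_j)^2$ for all $l<k$, with $u_j\ge0$, then $\mathbb E\max_k(S_k-S_0)^4\le C(\sum_ju_j)^2$. Since $d$ is additive over adjacent intervals, we may apply this on each side of a fixed $l$:
$$\mathbb E\max_{k:\,d(k,l)\le r}(W_k-W_l)^4\le Cr^2 .$$
For $u,t>0$, split the indices according to $2^it\le t+u\,d(k,l)<2^{i+1}t$. Markov's inequality gives
$$\mathbb P\Big(\max_k\{|W_k-W_l|-u\,d(k,l)\}>t\Big)\le\sum_{i\ge0}\frac{C(2^{i+1}t/u)^2}{(2^it)^4}\le\frac C{u^2t^2}.$$
The maximum thus has expectation at most $C/u$. Conditioning on $\hat l$ gives $\mathbb E|W_{\hat k}-W_{\hat l}|\le u\,\mathbb Ed(\hat k,\hat l)+C/u$. It remains to optimize in $u$. ∎

The second lemma uses the rotation argument of Kindler and O'Donnell (2012).

**Lemma 5.2.** *Let $b\sim N(\beta,\Sigma)$ and $Z_1,Z_2\sim N(0,T)$ be independent, with $\Sigma\succ0$ and $T\succeq t^2(\Sigma+T)$ for some $t\in(0,1]$. Let $x_w=b+Z_w$ and let $x'$ be an independent copy of $x_1$. Every measurable $f:\mathbb R^K\to\{0,\dots,K\}$ satisfies*
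$$\mathbb E|f(x_1)-f(x_2)|\ge\frac t3\,\mathbb E|f(x_1)-f(x')| .$$

*Proof.* By summing over the level sets $\{f\ge j\}$, we may assume that $f$ is an indicator. After an affine change of variables, $x_1$ and $x_2$ are standard Gaussian, with independent coordinate pairs of correlations $\varrho_i\in[0,1-t^2]$. In terms of the Hermite coefficients $f_{\mathbf j}$,
$$\mathbb E|f(x_1)-f(x_2)|=\mathbb E\{f(x_1)-f(x_2)\}^2=2\sum_{\mathbf j}\Big(1-\prod_i\varrho_i^{j_i}\Big)f_{\mathbf j}^2 .$$
Put $J=\lceil\pi/(2t)\rceil\le3/t$ and $\varphi=\pi/(2J)\le t$. Since $\cos\varphi\ge1-t^2$, the display is at least the value $\Phi$ that it takes when all $\varrho_i=\cos\varphi$.

The vectors $x_1\cos(i\varphi)+x'\sin(i\varphi)$, $0\le i\le J$, are standard Gaussian and lead from $x_1$ to $x'$. Consecutive ones have correlation $\cos\varphi$. The triangle inequality gives $\mathbb E|f(x_1)-f(x')|\le J\Phi$. ∎

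### 5.2 Upper bounds

We first treat a model without variance estimation. Let $b\sim N(\beta,\Sigma)$ and $Z_w\sim N(0,T)$ be independent, with $I\preceq\Sigma\preceq\kappa I$, $T\preceq2\kappa\tau^2I$ and $0\le\tau\le1$. Put
$$s_k={\rm tr}(P_k\Sigma),\qquad t_k={\rm tr}(P_kT),\qquad r_k=\|\beta-P_k\beta\|^2+s_k .$$
Let $k_*$ minimize $r_k$, and write $r_*=r_{k_*}$ and $D_*=1+r_*$. Let $x_w=b+Z_w$, and let $k_w$ maximize $\|P_kx_w\|^2-p_k$, where
$$p_k=2s_k+t_k+e_k,\qquad e_0=0,\qquad|e_k-e_{k-1}|\le h\le1/4 .$$
Define $v_w$ and $\bar v$ as in Algorithm 1.

**Lemma 5.3.** *In this model, $\mathbb E\|v_1-\beta\|^2\le r_*+C(\sqrt{D_*}+\tau^2D_*+hD_*)$. If moreover $\tau>0$, $T\succeq\tau^2I/(2\kappa)$ and $q\ge2$, then*
$$\mathbb E\|\bar v-\beta\|^2\le r_*+C\{\min(\sqrt{D_*},1/\tau)+\tau^2D_*/q+hD_*\}.$$

*Proof.* The definition of $k_w$ gives
$$\|(P_l-P_{k_w})x_w\|^2\le p_l-p_{k_w}\ \ (l\ge k_w),\qquad\|(P_{k_w}-P_l)x_w\|^2\ge p_{k_w}-p_l\ \ (l\le k_w). \tag{5.1}$$
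Let $k'$ be a copy of $k_1$ independent of everything else. Put $\Delta=\mathbb E|k_1-k'|$ and $B=\sqrt{1+\Delta}$.

*Step 1: fluctuations.* Let $V_k$ and $W_k$ be the centered processes of Lemma 5.1 for $x_1-\beta$ and $x_1$ respectively. That lemma gives $\mathbb E|V_{k_1}-V_{k'}|\le C\sqrt\Delta$. On $\{k_1<k'\}$, (5.1) yields
$$\|(P_{k'}-P_{k_1})\beta\|^2\le2(p_{k'}-p_{k_1})+2\|(P_{k'}-P_{k_1})(x_1-\beta)\|^2\le C|k'-k_1|+2|V_{k'}-V_{k_1}| .$$
Since $(k_1,k')$ is exchangeable, $\mathbb E\|(P_{k'}-P_{k_1})\beta\|^2\le CB^2$. Applying Lemma 5.1 to $x_1$, we conclude that
$$|\mathbb EV_{k_1}|+|\mathbb EW_{k_1}|\le CB .$$

*Step 2: one imputation.* The criterion equals $\|\beta\|^2-r_k-e_k+W_k$, and $|e_k|\le hk\le hr_k$. Comparing $k_1$ with $k_*$ gives
$$(1-h)\,\mathbb Er_{k_1}\le(1+h)r_*+CB .$$
Also $\Delta\le2\mathbb Ek_1\le2\mathbb Er_{k_1}$. Together these imply $\mathbb Er_{k_1}\le CD_*$, and therefore
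$$B\le C\sqrt{D_*},\qquad\mathbb Et_{k_1}\le C\tau^2D_*,\qquad \mathbb Er_{k_1}\le r_*+C(B+hD_*).$$
Since $\|v_1-\beta\|^2=r_{k_1}+t_{k_1}+V_{k_1}$,
$$\mathbb E\|v_1-\beta\|^2\le r_*+\mathbb Et_{k_1}+C(B+hD_*). \tag{5.2}$$
This proves the first assertion.

*Step 3: two imputations.* Let $l=\min(k_1,k_2)$. By orthogonality and (5.1),
$$\|v_1-v_2\|^2\ge\|P_l(Z_1-Z_2)\|^2+|p_{k_1}-p_{k_2}|\ge\|P_l(Z_1-Z_2)\|^2+|t_{k_1}-t_{k_2}|+|k_1-k_2| .$$
We have $\mathbb E|l-k'|\le2\Delta$. Lemma 5.1 applied to $Z_1-Z_2$ therefore gives $\mathbb E\|P_l(Z_1-Z_2)\|^2\ge2\mathbb Et_l-CB$. Moreover $2t_l+|t_{k_1}-t_{k_2}|=t_{k_1}+t_{k_2}$. Finally $T\succeq c\tau^2(\Sigma+T)$, so Lemma 5.2 gives $\mathbb E|k_1-k_2|\ge c\tau\Delta$. Hence
$$\mathbb E\|v_1-v_2\|^2\ge2\mathbb Et_{k_1}+c\tau\Delta-CB. \tag{5.3}$$

*Step 4: averaging.* By exchangeability,
$$\mathbb E\|\bar v-\beta\|^2=\mathbb E\|v_1-\beta\|^2-\frac{q-1}{2q}\,\mathbb E\|v_1-v_2\|^2. \tag{5.4}$$
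For $q\ge2$, (5.2) and (5.3) bound this by
$$r_*+\mathbb Et_{k_1}/q+ChD_*+C\sqrt{1+\Delta}-c\tau\Delta .$$
The sum of the last two terms is at most $C/\tau$ for every $\Delta\ge0$. By Step 2, it is also at most $C\sqrt{D_*}$. ∎

**Proof of Theorem 4.3.** We have $b\sim N(\bar\beta,\Sigma)$, where $\bar\beta-\beta=\Sigma U_{\rm obs}^\top(\mu-U\beta)_{\rm obs}$ has norm at most $\sqrt{\kappa A}$. The variable $\gamma=\hat\sigma^2$ is independent of $b$. Moreover $\nu\gamma$ is chi-square with $\nu$ degrees of freedom and noncentrality at most $A\le1$. Thus
$$\mathbb E(\gamma-1)^2\le7/\nu\le7/K^2. \tag{5.5}$$

Condition on $\gamma$. If $|\gamma-1|\le1/(16\kappa)$, Lemma 5.3 applies with mean $\bar\beta$, $T=\gamma H$ and $h=2\kappa|\gamma-1|$. Since $D_*\le1+\kappa K$, (5.5) gives $\mathbb E(hD_*)\le C$.

For the other values of $\gamma$, use $\|v_w-\bar\beta\|^2\le2\|x_w-\bar\beta\|^2+2\gamma\,{\rm pen}(K)$, which follows from (5.1). The conditional risk is then at most $C(1+\gamma)K\le CK(\gamma-1)^2$, and by (5.5) it contributes at most $C$. This proves the bound with $\bar\beta$ as target and $D_*$ in place of $D$.

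Changing the target from $\bar\beta$ to $\beta$ changes the root mean square error of $\bar v$, and of each $P_kb$, by at most $\sqrt{\kappa A}$. In particular $D_*\le CD$. The root mean square errors of $\bar v$ and of the best $P_kb$ are at most $C\sqrt D$, so the regret changes by at most $C\sqrt{AD}$.

For ${\rm pen}(k)=2k$, note that
$$H\preceq\Sigma-I=\Sigma H\preceq\kappa^2\tau^2I. \tag{5.6}$$
We may thus take $h=2|\gamma-1|+C\tau^2$, which is at most $1/4$ on the same event if $\tau\le\tau_0$. The rest of the proof is unchanged. ∎

When $A=0$ we have $D\le1+\kappa K$, which gives the upper bound of Theorem 4.2 for $q\ge2$. The same argument with the first assertion of Lemma 5.3 gives it for $q=1$. With $T=0$ and $p_k=2\gamma s_k$, it gives the upper bound of Proposition 4.1.

### 5.3 Lower bounds

**A Bayesian identity.** Work in dimension $L$, with $b\sim N(\beta,\Sigma)$ and $I\preceq\Sigma\preceq\kappa I$. Give $\beta$ the prior $N(0,\Sigma)$. The centered variable $\Pi=\|\beta\|^2-s_L$ has variance at least $2L$. By Hölder's inequality and hypercontractivity, $\mathbb E|\Pi|\ge\sqrt{2L}/9$. With $c_1=\sqrt2/18$, it follows that
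$$\mathbb E\min_kr_k\le\mathbb E\min(\|\beta\|^2,s_L)=s_L-\tfrac12\mathbb E|\Pi|\le s_L-c_1\sqrt L. \tag{5.7}$$
Let $v$ depend on $b$ and on variables independent of $(\beta,b)$. Since $\mathbb E(\beta\mid b)=b/2$, we have $\mathbb E\|v-\beta\|^2=s_L+\mathbb E\langle v,v-b\rangle$. Consequently
$$\sup_\beta{\rm Reg}(v)\ge c_1\sqrt L+\mathbb E\langle v,v-b\rangle. \tag{5.8}$$

**Lower bound in Proposition 4.1.** The residuals of the imputation fit are independent of $(\beta,b)$, and $\langle P_kb,P_kb-b\rangle=0$ for every $k$. Apply (5.8) with $L=K$. ∎

For multiple imputation we need a converse to (5.3).

**Lemma 5.4.** *Under the prior above, let $Z_w\sim N(0,T)$ with $T\preceq2\kappa\tau^2I$. For any real penalty sequence $(p_k)$,*
$$\mathbb E\|v_1-v_2\|^2\le C(\tau L+1).$$

*Proof.* For $z>0$, let $\pi_k(x)$ be the probabilities proportional to $\exp\{z(\|P_kx\|^2-p_k)\}$, and put $F(x)=\sum_k\pi_k(x)P_kx$. The Jacobian of $F$ is
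$$\nabla F=\sum_k\pi_kP_k+M,\qquad M=2z\,{\rm Cov}_\pi(P_kx)\succeq0 .$$
Under the prior, $x_1\sim N(0,\Omega)$ with $I\preceq\Omega=2\Sigma+T\preceq CI$. Gaussian integration by parts gives $\mathbb E\langle x_1,F(x_1)\rangle=\mathbb E\,{\rm tr}\{\Omega\nabla F(x_1)\}$. Therefore
$$\mathbb E\,{\rm tr}M\le\mathbb E\,{\rm tr}(\Omega M)=\mathbb E\sum_k\pi_k\{\|P_kx_1\|^2-{\rm tr}(P_k\Omega)\}\le C\sqrt L,$$
by Lemma 5.1 with $\hat l=0$. It follows that $\mathbb E\|\nabla F(x_1)\|_{\rm HS}\le\sqrt L+\mathbb E\,{\rm tr}M\le C\sqrt L$, uniformly in $z$.

We now use the Maurey–Pisier interpolation (Pisier, 1986). Put $Z(u)=Z_1\cos u+Z_2\sin u$. Then $b+Z(u)$ has the law of $x_1$ and is independent of $Z'(u)\sim N(0,T)$. Hence
$$\mathbb E\|F(x_1)-F(x_2)\|\le\int_0^{\pi/2}\mathbb E\|\nabla F(b+Z(u))Z'(u)\|\,du\le C\tau\sqrt L .$$
Ties in the criterion have probability zero, and $\|F(x)\|\le\|x\|$. Letting $z\to\infty$ gives $\mathbb E\|v_1-v_2\|\le C\tau\sqrt L$.

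Put $y_0=2\mathbb E\|x_1\|\le C\sqrt L$. Distinguishing whether $\|v_1-v_2\|\le2y_0$, we obtain
$$\|v_1-v_2\|^2\le2y_0\|v_1-v_2\|+4(\|x_1\|+\|x_2\|-y_0)^2 .$$
The last term has expectation at most $16{\rm Var}\|x_1\|\le C$, by the Gaussian Poincaré inequality. ∎

**Lower bounds in Theorem 4.2.** Let the penalty be arbitrary and put $S=\sup_\beta{\rm Reg}(\bar\eta_q)$. For $0\le L\le K$, let $S_L$ be the worst-case regret in the problem formed by the last $L$ coordinates, with penalty ${\rm pen}(K-L+\cdot)$. The corresponding blocks of $\Sigma$ and $H$ satisfy the same spectral bounds, and $S_0=0$.

Set the first $K-L$ coordinates of $\beta$ equal to $z$ and let $z\to\infty$, keeping all noise variables fixed. Almost surely, every $k_w$ is eventually at least $K-L$, and $k_w-(K-L)$ is then the choice made in the smaller problem. The best risk $\min_kr_k$ is at most $s_{K-L}$ plus the best risk in that problem. Fatou's lemma and $\mathbb E\gamma=1$ give
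$$S\ge{\rm tr}(P_{K-L}H)/q+S_L. \tag{5.9}$$

*(a) The Monte Carlo term.* Taking $L=0$ gives $S\ge\tau^2K/(\kappa q)$.

*(b) A constant.* Take $L=1$, so that $b\sim N(\beta,s)$ with $s\ge1$. The best risk is $0$ at $\beta=0$ and $s$ at $\beta=2\sqrt s$. The likelihood ratio between these two values has second moment $e^4$. If $\mathbb E_0\bar v^2\le e^{-4}/4$, the Cauchy–Schwarz inequality gives $\mathbb E_{2\sqrt s}\bar v\le1/2$. The regret at $2\sqrt s$ is then at least $(2\sqrt s-1/2)^2-s\ge1$. In either case $S\ge e^{-4}/4$.

*(c) The selection term.* Given $\gamma$, let $v(x)$ be the selected projection of $x$. It is a subgradient of the convex function $\frac12\max_k(\|P_kx\|^2-p_k)$, so $v$ is a monotone map. Thus
$$\mathbb E\langle v_1,v_1-b\rangle=\mathbb E\langle v(b+Z_1),Z_1\rangle\ge\mathbb E\langle v(b),Z_1\rangle=0 .$$
For $q=1$, (5.8) with $L=K$ gives $S\ge c_1\sqrt K$. Together with (a), this settles that case.

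For $q\ge2$, the computation behind (5.4) gives $\mathbb E\langle\bar v,\bar v-b\rangle\ge-\frac12\mathbb E\|v_1-v_2\|^2$. Lemma 5.4 bounds the contribution of $\{\gamma\le2\}$. By (5.5), that of $\{\gamma>2\}$ is at most $CL\,\mathbb E(\gamma-1)^2\le C$. Hence (5.8) and (5.9) give
$$S\ge c_1\sqrt L-C_1(\tau L+1).$$
Take $L=\lfloor\min\{K,(c_1/(2C_1\tau))^2\}\rfloor$. Then $S\ge c\min(\sqrt K,1/\tau)-C$. By (b), the constant $C$ can be absorbed into a multiple of $S$. Combining this with (a) completes the proof. ∎

### 5.4 Proofs of Corollary 4.4 and Proposition 4.5

**Corollary 4.4.** For any $\mu$, (5.6) gives
$$0\le R(\hat\eta_k)-R(\hat\eta_k^{\rm full})=s_k-k+\|P_k(\bar\beta-\beta)\|^2\le\kappa^2\tau^2k+\kappa A. \tag{5.10}$$
With Theorems 4.2 and 4.3, this yields the upper bound and the lower bound $c\min(\sqrt K,1/\tau)$. Sending all coordinates of $\beta$ to infinity, as in (5.9), yields the further lower bound ${\rm tr}\Sigma-K\ge{\rm tr}H\ge\tau^2K/\kappa$. ∎

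**Proposition 4.5.** Here $G=(1-\tau^2)I$, and the imputation dimension $k_0$ maximizes $(1-\tau^2)\|P_kb\|^2-2k$. Given $b$, the vectors $x_w$ are independent $N(y,\tau^2I)$, where $y_j=b_j$ for $j\le k_0$ and $y_j=(1-\tau^2)b_j$ for $j>k_0$. Use Lemma 5.1 conditionally on $b$, with $g=x_1$.

Let $J$ be the set of coordinates between $k_0$ and $k$. Consider the conditional mean of the second-stage criterion at $k$, minus its value at $k_0$.

- If $k>k_0$, optimality of $k_0$ gives $\sum_Jy_j^2\le2(1-\tau^2)|J|$. The difference is then $\sum_Jy_j^2+(\tau^2-2)|J|\le-\tau^2|J|\le-\tau^2d(k,k_0)/3$.
- If $k<k_0$, it gives $2|J|\le(1-\tau^2)\sum_Jy_j^2$. The difference is then $(2-\tau^2)|J|-\sum_Jy_j^2\le-\tau^2d(k,k_0)$.

Hence $\tau^2d(k_1,k_0)/3\le W_{k_1}-W_{k_0}$, and Lemma 5.1 gives $\mathbb E\{d(k_1,k_0)\mid b\}\le C\tau^{-4}$.

Put $Q=P_{k_1}-P_{k_0}$. We have $\|Qb\|^2\le\kappa^2d(k_1,k_0)$ and $\|Qx_1\|^2\le d(k_1,k_0)+|W_{k_1}-W_{k_0}|$. Both therefore have expectation at most $C\tau^{-4}$.

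Finally, $\mathbb E(\bar v\mid b)=P_{k_0}b+\mathbb E(Qx_1\mid b)$. The convex function $v\mapsto\langle v,v-b\rangle$ vanishes at $P_{k_0}b$, where its gradient $2P_{k_0}b-b$ has coordinates $\pm b_j$. It follows that
$$\mathbb E\langle\bar v,\bar v-b\rangle\ge\mathbb E\langle2P_{k_0}b-b,Qx_1\rangle\ge-\mathbb E(\|Qb\|\,\|Qx_1\|)\ge-C\tau^{-4}.$$
Apply (5.8) with $L=K$. ∎

### 5.5 Proof of Theorem 4.6

Put $\rho=C_2\sqrt{K\log n/n}$, with $C_2$ a large constant. Since $a\ge3$, we have $N\le n^{1/4}$ and $K=O(n^{5/12})$, so $\rho N\to0$.

We use the following Bernstein inequality (Tropp, 2015, Theorem 7.7.1; see Minsker, 2017, for operators). Let $S_i$ be independent, centered and self-adjoint, with $\|S_i\|\le B$ and $\sum\mathbb ES_i^2\preceq V$. For $t\ge\|V\|^{1/2}+B/3$,
$$\mathbb P\Big(\Big\|\sum S_i\Big\|\ge t\Big)\le\frac{8\,{\rm tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Bt/3}\Big).$$

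*Step 1: comparison of norms.* For $f(x)=f_0+\langle v,x\rangle$, write $|f|^2=\mathbb Ef(X)^2$ and $|f|_n^2=n^{-1}\sum_if(X_i)^2$. By (B.1), the vectors $\psi_i=(1,(\Gamma+\lambda_KI)^{-1/2}X_i)$ satisfy $\|\psi_i\|^2\le CK$. Their second moment operator $\Psi$ has norm one and trace at most $CK$.

Apply Bernstein's inequality to $(\psi_i\otimes\psi_i-\Psi)/n$, with $B=CK/n$ and $V=CK\Psi/n$. With probability tending to one, for all $f$,
$$\big||f|_n^2-|f|^2\big|\le\rho\,(|f|^2+\lambda_K\|v\|^2). \tag{5.11}$$
We work on this event. Minimizing over $f_0$ and using the min–max principle gives $\lambda_j/2\le\hat\lambda_j\le2\lambda_j$ for $j\le K$ and large $n$.

*Step 2: the assumptions.* If $v\in{\rm Span}(\hat\phi_1,\dots,\hat\phi_{K-1})$, then $\lambda_K\|v\|^2\le2|f|_n^2$. By (5.11),
$$f(X_i)^2\le\|\psi_i\|^2(|f|^2+\lambda_K\|v\|^2)\le CK|f|_n^2 .$$
Thus the rows $u_i$ of $U$ satisfy $\|u_i\|^2\le CK/n$.

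Under (B.2), apply Bernstein's inequality to the centered summands of $H=\sum_i(1-\delta_i)u_iu_i^\top$, given the curves, with $B=CK/n$ and $V=C\tau^2(K/n)I$. With probability tending to one,
$$\|H-\mathbb E(H\mid X_1,\dots,X_n)\|\le C(\tau\rho+\rho^2)=o(\tau^2). \tag{5.12}$$
Also $n-m\ge n/(2\kappa_0)$ with probability tending to one, and $K^2=o(n)$. So (A.2) and (A.3) hold with $\kappa=2\kappa_0$.

For $\|\theta\|\le1$, we have $A\le n\hat\lambda_K/\sigma^2\le C/N$. For $k\ge1$, we have $R(\hat\eta_k)\le n\hat\lambda_k/\sigma^2+\kappa A+\kappa k$. Taking $k=\lceil N\rceil$ gives $D\le CN$, and hence $AD\le C$.

*Step 3: new curves.* Let $\hat\eta$ be any of our predictors and $f=\hat\eta-\eta$. The part of its slope $v$ orthogonal to $\hat\phi_1,\dots,\hat\phi_{K-1}$ has norm at most one. Hence $\lambda_K\|v\|^2\le2|f|_n^2+\lambda_K$. Since $n\lambda_K\le C$, (5.11) gives
$$|R^{\rm new}(\hat\eta)-R(\hat\eta)|\le C\rho\{R(\hat\eta)+1\}. \tag{5.13}$$
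Risks of order at most $N$ therefore change by $o(1)$. Theorem 4.3 now gives (i). For (iii), take $\tau^2=N^{-2/3}$ and $q=2$, and use (5.10) at the best full-data dimension, which is at most $CN$.

*Step 4: the lower bound.* In case (ii), either $\Sigma=I$, or (5.12) shows that $\Sigma$ is within $o(1)$ of a multiple of $I$. Let $L=\lfloor c_2N\rfloor$, with $c_2$ a small constant, and put $Q=P_L\Sigma(I-P_L)$. Then $\omega=\|Q\|\to0$.

Give $\beta$ the prior $N(0,\Lambda)$, where $\Lambda=P_L\Sigma P_L$. Put
$$y=P_L\{b-2\mathbb E(\beta\mid b)\}=Q(\Lambda+\Sigma)^{-1}b .$$
Keeping coordinates beyond $L$ only increases the loss. So every selection rule satisfies
$$\mathbb E\|P_{\hat k}b-\beta\|^2\ge s_L-\mathbb E\max_{k\le L}|\langle P_kb,y\rangle|,$$
where $b$ is expressed in units of $\sigma$.

The covariance of $y$ is at most $\omega^2I$, and $\mathbb E(yb^\top)=Q$ has zero diagonal. If $\omega=0$, the last term vanishes. Otherwise write
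$$\langle P_kb,y\rangle=\frac\omega4\left\{\|P_k(b+y/\omega)\|^2-\|P_k(b-y/\omega)\|^2\right\}.$$
The two squares have equal means, so Lemma 5.1 with $\hat l=0$ bounds that term by $C\omega\sqrt L$. By (5.7), the regret averaged over the prior is at least $(c_1-C\omega)\sqrt L$.

The regret is at most $\|\beta\|^2+\kappa K$, and the event $\|\beta\|^2>2\kappa L$ has probability at most $e^{-cL}$. Its contribution is therefore $o(1)$. Hence some $\beta=P_L\beta$ with $\|\beta\|^2\le2\kappa L$ has regret at least $c\sqrt N$. The corresponding slope is
$$\theta=\sigma\sum_{j<L}(n\hat\lambda_j)^{-1/2}\beta_{j+1}\hat\phi_j,\qquad\text{with}\quad\|\theta\|^2\le CL^{a+1}/n\le1$$
when $c_2$ is small enough. Finally, (5.13) gives ${\rm Reg}^{\rm new}\ge(1-C\rho){\rm Reg}-C\rho D$, which proves (ii). ∎
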